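# Stable linear embeddings of subanalytic signal models: a sharp Sobolev threshold and $2k+1$ Fourier samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sets $\mathcal M$ of signed measures on a ball of $\mathbb R^d$ that depend subanalytically on $k$ parameters. Examples include spikes, free-knot splines, algebraic shapes and the output distributions of ReLU generators. No separation, smoothness or identifiability is assumed. We prove that every such model has a critical exponent $a_*<\infty$. In the Sobolev space $H^{-a}$ with $a>a_*$, its normalised secant set has finite box-counting dimension, at most $2k$ for large $a$, so maps with the restricted isometry property (RIP) exist. For $a<a_*$, no continuous linear map of finite rank is stable on $\mathcal M$. Whenever some such map is stable, almost every choice of $2k+1$ real Fourier samples is stable too, and this number cannot be lowered in general. The stability constant depends on the model and on the samples. For polynomially parametrised simplicial meshes and large $a$, we also give an explicit number of measurements for the RIP.

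***Index Terms*—** Compressed sensing, restricted isometry property, box-counting dimension, finite rate of innovation, o-minimality.

## 1. INTRODUCTION

A basic principle of compressed sensing (CS) is that a signal with $k$ degrees of freedom can be stably recovered from about $k$ linear measurements. Let $\mathcal M$ be a subset of a Hilbert space $\mathcal H$. We call a continuous linear map $L:\mathcal H\to\mathbb R^m$ *stable* on $\mathcal M$ if, for some $c>0$,

$$\|L(x-x')\|_2\geqslant c\,\|x-x'\|\qquad\text{for all }x,x'\in\mathcal M. \tag{1}$$

It has the *RIP with constant $\delta$* if $\|L(x-x')\|_2^2/\|x-x'\|^2\in[1-\delta,1+\delta]$ for all distinct $x,x'\in\mathcal M$.

Puy, Davies and Gribonval [1, 2] constructed maps with the RIP under one hypothesis: the normalised secant set of $\mathcal M$ has finite box-counting dimension. Their work leaves three questions.

1. Which models satisfy the hypothesis? Checking it is identified in [2] as usually the hardest step. In infinite dimension, the standard approach relies on positive reach or on a separation condition [3, 4].
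2. How far is the hypothesis from being necessary? An example in [2] shows that it is not necessary in general.
3. What structure allows variable density sampling to succeed with few samples? The bound in [1] is the product of a dimension and a squared coherence.

We address these questions for compactly supported subanalytic models in the scale of Sobolev norms. This class contains finite-rate-of-innovation signals such as spikes and splines [5], their multidimensional analogues, and many families of probability distributions. Spikes may collide, edges may cross, and parameters may be unbounded.

For these models, the hypothesis of [1] holds at all exponents above a finite threshold, and it is necessary and sufficient at every exponent except possibly the threshold itself (Section 2). This yields the RIP, with an explicit number of measurements for meshes (Section 3). Moreover, $2k+1$ Fourier samples drawn from any density are almost surely stable whenever any finite set of continuous linear measurements is (Section 4). This answers the third question for stability in the sense of (1). It does not give the RIP for sampling. Section 5 presents the estimate behind the general results, and the appendices contain the remaining proofs.

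**Notations:** $B$ is the closed unit ball of $\mathbb R^d$, and $\hat x(\xi)=\int e^{-i\xi\cdot v}\,dx(v)$. For $a\in\mathbb R$, $\mathcal H_a$ is the real Hilbert space of distributions supported in $B$ for which

$$\|x\|_{-a}^2=\int_{\mathbb R^d}|\hat x(\xi)|^2(1+|\xi|^2)^{-a}\,d\xi$$

is finite. Thus $\mathcal H_0=L^2(B)$. For $a>d/2$, $\mathcal H_a$ contains the finite measures on $B$, and its norm is the maximum mean discrepancy of a Matérn kernel. Pairing with a smooth function is a continuous functional on every $\mathcal H_a$. The constants $C$ and $c$ may change from line to line.

## 2. THE DIMENSION OF A TAME MODEL

### 2.1. The normalised secant set

A *chord* of $\mathcal M$ is a difference of two distinct elements. If $\mathcal M\subset\mathcal H_a$, its normalised secant set is

$$\mathcal S_a=\{y/\|y\|_{-a}: y\text{ is a chord of }\mathcal M\}.$$

Let $\mathcal N(\mathcal S_a,\epsilon)$ be the least number of closed balls of radius $\epsilon$, centred in $\mathcal S_a$, that cover $\mathcal S_a$. The upper box-counting dimension is

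$$\dim_B\mathcal S_a=\limsup_{\epsilon\to0}\frac{\log\mathcal N(\mathcal S_a,\epsilon)}{\log(1/\epsilon)}.$$

### 2.2. Tame models

"Subanalytic" always means globally subanalytic, that is, definable from polynomials and from analytic functions restricted to compact cubes. Semialgebraic sets and functions are subanalytic.

**Definition 1.** *Let $\Theta$ be a subanalytic set of dimension at most $k$, with $k\geqslant1$. Let $w:\Theta\times[0,1]^r\to\mathbb R$ and $G:\Theta\times[0,1]^r\to B$ be subanalytic, with $w(\theta,\cdot)$ integrable for every $\theta$. Define signed measures $x_\theta$ by*

$$\int\varphi\,dx_\theta=\int_{[0,1]^r}\varphi(G(\theta,u))\,w(\theta,u)\,du .$$

*If $\mathcal M=\{x_\theta:\theta\in\Theta\}$ has at least two elements, we call it a tame model with $k$ parameters.*

The map $\theta\mapsto x_\theta$ need not be injective or continuous. The definition covers:

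- every subanalytic family of integrable functions supported in $B$, such as splines with free knots, indicators of polynomial sublevel sets, and ReLU networks restricted to $B$;
- sums of $N$ Dirac masses, and measures carried by subanalytic families of curves or surfaces;
- the laws of $G_\theta(U)$, where $U$ is uniform on a cube and $G_\theta$ is a ReLU network with $k$ weights and values in $B$.

### 2.3. The critical exponent

**Theorem 2.** *Let $\mathcal M$ be a tame model with $k$ parameters. There exist $a_*\in[-\infty,\infty)$ and $a_1\in\mathbb R$ such that the following hold for every $a$ with $\mathcal M\subset\mathcal H_a$.*

1. *If $a<a_*$, no continuous linear map $\mathcal H_a\to\mathbb R^m$ is stable on $\mathcal M$, for any $m$.*
2. *If $a>a_*$, then $\dim_B\mathcal S_a<\infty$.*
3. *If $a\geqslant a_1$, there is $\Lambda\geqslant3$, depending on $\mathcal M$ and $a$, such that $\mathcal N(\mathcal S_a,\epsilon)\leqslant(\Lambda/\epsilon)^{2k}$ for all $\epsilon\in(0,1)$.*

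The proof is in Appendix B.

The exponent $2k$ is optimal. Fix distinct points $v_0,\dots,v_{2k}\in B$ and consider

$$\mathcal M=\Big\{\sum_{i=1}^k\theta_i\delta_{v_i}:\theta\in\mathbb R^k\Big\}\cup\Big\{\delta_{v_0}+\sum_{i=1}^k\theta_i\delta_{v_{k+i}}:\theta\in\mathbb R^k\Big\}. \tag{2}$$

Its normalised chords are dense in the unit sphere of a space of dimension $2k+1$.

## 3. EMBEDDINGS WITH THE RIP

### 3.1. The two-step construction

The map of [1, 2] first projects onto the span of a fine net of the normalised secant set $\mathcal S$, and then applies an $m$-row Gaussian matrix. We use the following consequence of [2, Theorem III.4 and Section IV-A]. Let $\delta,\rho\in(0,1)$, $s\geqslant1$ and $\Lambda\geqslant3$. If $\mathcal N(\mathcal S,\epsilon)\leqslant(\Lambda/\epsilon)^s$ for all $\epsilon\in(0,1)$, this map has the RIP with constant $\delta$, with probability at least $1-\rho$, provided that

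$$m\geqslant C\delta^{-2}\max\{s\log\Lambda,\ \log(6/\rho)\}. \tag{3}$$

Here $C$ is absolute. Combining this with Theorem 2 gives the following.

**Corollary 3.** *Let $\mathcal M\subset\mathcal H_a$ be a tame model and let $a\neq a_*$. The following are equivalent:*

1. *some continuous linear map of finite rank is stable on $\mathcal M$;*
2. *for every $\delta\in(0,1)$, some such map has the RIP with constant $\delta$;*
3. *$\dim_B\mathcal S_a<\infty$;*
4. *$a>a_*$.*

*For $a\geqslant a_1$, condition (3) with $s=2k$ and the constant $\Lambda$ of Theorem 2 suffices for the RIP.*

### 3.2. An explicit bound for meshes

Theorem 2 gives no estimate of $\Lambda$. We can supply one for the following models.

For $v_0,\dots,v_r\in B$, let $\sigma[v_0,\dots,v_r]$ be the law of $\sum_ju_jv_j$, where $u$ is uniform on the standard $r$-simplex. The vertices may coincide. A *mesh model* with $N$ cells and degree $\Delta\geqslant1$ consists of the measures

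$$x_\theta=\sum_{i=1}^Nw_i(\theta)\,\sigma[v_{i0}(\theta),\dots,v_{ir}(\theta)],\qquad\theta\in\Theta\subset\mathbb R^k .$$

The $w_i$ and $v_{ij}$ are polynomials of degree at most $\Delta$, and $v_{ij}(\theta)\in B$ for $\theta\in\Theta$. The case $r=d$ includes piecewise constant images on a deformable mesh. The case $r=0$ gives spikes.

**Theorem 4.** *There is an absolute constant $C$ such that, for every mesh model and every $a\geqslant4N(r+1)+d$,*

$$\mathcal N(\mathcal S_a,\epsilon)\leqslant(C\Delta a/\epsilon)^{12k},\qquad 0<\epsilon<1 .$$

*Hence the two-step map has the RIP in $\mathcal H_a$ with constant $\delta$, with probability at least $1-\rho$, provided that*

$$m\geqslant C\delta^{-2}\max\{k\log(\Delta a),\ \log(6/\rho)\}.$$

The proof is in Appendix C. At the smallest admissible $a$, the number of cells and the ambient dimension enter only through a logarithm. The sizes, shapes and mutual distances of the cells do not enter.

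### 3.3. Comparison with known results

For mixtures of Dirac masses, the critical exponent can be computed.

**Proposition 5.** *Let $\mathcal M$ be the set of probability measures on $B$ with at most $N$ atoms and no other mass, and let $a>d/2$. A stable continuous linear map $\mathcal H_a\to\mathbb R^m$ exists for some $m$ if and only if*

$$a>2N-1+d/2 .$$

The proof is in Appendix C. For this model and $a=4N+d$, Theorem 4 gives the RIP with $O(\delta^{-2}Nd\log(N+d))$ measurements and no separation. The guarantees of [4, 6] assume separated atoms and use about $N^2d$ measurements. They concern a Gaussian kernel and random Fourier features, so both the norm and the map differ from ours.

Covering bounds for algebraic sets in a finite-dimensional space appear in [7]. They do not apply directly here, because our models generally span an infinite-dimensional space and are not algebraic subsets of it.

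## 4. EMBEDDINGS BY FOURIER SAMPLES

### 4.1. Construction of the linear map

To count real measurements, we use the Hartley transform $\tilde x=\operatorname{Re}\hat x-\operatorname{Im}\hat x$. For $\Xi=(\xi_1,\dots,\xi_m)\in(\mathbb R^d)^m$, set

$$L_\Xi x=(\tilde x(\xi_1),\dots,\tilde x(\xi_m)).$$

This map is continuous on every $\mathcal H_a$. Any lower bound for it also holds, up to a factor $\sqrt2$, for the complex samples $\hat x(\xi_i)$.

The first result does not require tameness.

**Theorem 6.** *Let $\mathcal M\subset\mathcal H_a$ be any set with $\dim_B\mathcal S_a<m$. Then $L_\Xi$ is stable on $\mathcal M$ for Lebesgue-almost every $\Xi\in(\mathbb R^d)^m$.*

For tame models, we obtain a universal statement.

**Theorem 7.** *Let $\mathcal M$ be a tame model with $k$ parameters. Almost every $\Xi\in(\mathbb R^d)^{2k+1}$ has the following property. For every $a$ with $\mathcal M\subset\mathcal H_a$, if some continuous linear map of finite rank on $\mathcal H_a$ is stable on $\mathcal M$, then so is $L_\Xi$. In particular, $L_\Xi$ is stable for all such $a>a_*$.*

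Both proofs are in Appendix D. The frequencies may be drawn independently from any probability density, even one supported in an arbitrarily narrow band. By example (2), $2k+1$ cannot be replaced by $2k$.

Taking $a=0$ shows that a tame model in $L^2(B)$ has either no stable linear embedding into any $\mathbb R^m$, or one given by $2k+1$ random Fourier samples.

Stronger norms can still be controlled when (1) fails for them. Suppose that $\mathcal M$ is bounded in $\mathcal H_{a'}$, and let $a'<a<a_1$. Interpolating between $a'$ and $a_1$ gives

$$\|x-x'\|_{-a}\leqslant C\|L_\Xi(x-x')\|_2^{(a-a')/(a_1-a')},\qquad x,x'\in\mathcal M .$$

### 4.2. Comparison with known results

The sampling theorem of [1] needs about $s\mu^2$ samples, where $s$ bounds the dimension of the secant set and $\mu$ is a coherence. Theorem 6 needs only $m>\dim_B\mathcal S_a$, but it gives stability rather than the RIP. The structure that removes the coherence is the analytic dependence of a sample on a continuous frequency. No such statement holds for a fixed discrete basis, where a model of one-sparse vectors requires every coordinate.

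The count $2k+1$ is known for *injectivity* in analytic and subanalytic settings [8, 9, 10]. Lipschitz estimates for finitely many measurements have been obtained on manifolds under rank conditions [11, 12], and Hölder estimates for analytic families in [13]. Semialgebraic subsets of $\mathbb R^n$ of dimension $k$ admit bi-Lipschitz embeddings into $\mathbb R^{2k+1}$ [14].

Injectivity only requires that no chord be annihilated. Stability also requires this of all limits of normalised chords. In an infinite-dimensional space, normalised chords may tend weakly to zero near singular configurations. Theorem 2 shows that, for a tame model, a finite amount of smoothing rules this out.

## 5. THE KEY INGREDIENT

For an integer $p$, let $E_px=(\int v^\beta dx(v))_{|\beta|\leqslant p}$ be the vector of moments of degree at most $p$. Let $\mathcal D$ be the set of linear combinations of at most four elements of $\mathcal M$.

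**Lemma 8.** *For every tame model there are $p\geqslant1$ and $C$ such that*

$$|\hat\nu(\xi)|\leqslant C(1+|\xi|)^{2p+1}\,\|E_p\nu\|_2\qquad\text{for all }\nu\in\mathcal D,\ \xi\in\mathbb R^d .$$

The estimate is homogeneous in $\nu$, so it survives arbitrarily strong cancellation in a chord. Its proof, in Appendix A, has three steps.

1. A Stieltjes-type transform of each one-dimensional projection of $\nu$ is holomorphic in a disc. These transforms form a family that is definable in an o-minimal structure.
2. By o-minimality, the nonconstant members take each value a uniformly bounded number of times.
3. Cartwright's theorem turns this count into a growth bound in terms of the first Taylor coefficients, which are combinations of moments.

The passage from valence to "Taylor domination" is classical. It is developed for rational functions and Stieltjes transforms by Batenkov and Yomdin [15]. Uniform bounds for definable holomorphic families have also been used in diophantine geometry [16]. Here we apply this mechanism to chords and their differences, which transfers the secant set to a finite-dimensional definable set.

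## 6. CONCLUSION

For compactly supported subanalytic models, the existence of stable linear embeddings is governed by one Sobolev exponent. Above it, the box-counting hypothesis of [1] holds and $2k+1$ generic Fourier samples are stable. Below it, no finite number of continuous linear measurements is stable.

The general argument does not estimate $a_*$, $\Lambda$, or the stability constant of $L_\Xi$. It also does not decide whether a stable map exists at $a=a_*$. Theorem 4 and Proposition 5 give explicit information for meshes and spikes. Effective bounds for shapes with curved boundaries remain open.

## A. PROOF OF LEMMA 8

"Definable" refers to the structure $\mathbb R_{\rm an,exp}$, which is o-minimal [19]. We use four published results.

- **(F1)** If $h(\eta,u)$ is subanalytic and integrable in $u$ for every $\eta$, then $\eta\mapsto\int h(\eta,u)\,du$ is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. In particular, it is definable. See [17] and [18, Theorem 1.3].
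- **(F2)** The sets in a definable family have a uniformly bounded number of connected components. Definable maps do not increase dimension [20].
- **(F3)** A bounded definable set of dimension at most $\ell$ can be covered by $C\epsilon^{-\ell}$ balls of radius $\epsilon$, for all $\epsilon\in(0,1)$ [21, Chapter 5].
- **(F4)** If $f(z)=\sum_jc_jz^j$ is holomorphic in the unit disc and takes each value at most $p$ times, then
$$|f(z)|\leqslant C_p(1-|z|)^{-2p}\max_{j\leqslant p}|c_j|,$$
where $C_p\geqslant1$ depends only on $p$. See [22] and [15, Theorem 2.2].

Let $\nu=\sum_{i=1}^4\lambda_ix_{\theta_i}$ and let $\omega\in\mathbb R^d$ be a unit vector. Denote by $\nu_\omega$ the image of $\nu$ under $v\mapsto\omega\cdot v$, a measure on $[-1,1]$. The generating function of the Chebyshev polynomials $T_j$ gives, for $|z|<1$,

$$f_{\nu,\omega}(z):=\int\frac{1-tz}{1-2tz+z^2}\,d\nu_\omega(t)=\sum_{j\geqslant0}c_jz^j,\qquad c_j=\int T_j\,d\nu_\omega .$$

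The kernel is rational and, for fixed $z$, bounded on $[-1,1]$. By Definition 1 and (F1), the real and imaginary parts of $f_{\nu,\omega}(z)$ are definable jointly in $(\lambda_i)$, $(\theta_i)$, $\omega$ and $z$.

The level sets $\{z:f_{\nu,\omega}(z)=\zeta\}$, $\zeta\in\mathbb C$, therefore form a definable family. By (F2), they have at most $p$ connected components, for some $p\geqslant1$ independent of $\nu$, $\omega$ and $\zeta$. If $f_{\nu,\omega}$ is not constant, its level sets are discrete, so they have at most $p$ points and (F4) applies. The bound in (F4) is trivially true for constants.

Cauchy's estimate on the circle $|z|=j/(j+1)$ now yields

$$|c_j|\leqslant eC_p(j+1)^{2p}\max_{i\leqslant p}|c_i|\leqslant C(j+1)^{2p}\|E_p\nu\|_2 . \tag{4}$$

The last inequality holds because, for $i\leqslant p$, the polynomial $T_i(\omega\cdot v)$ has degree at most $p$ and coefficients bounded uniformly in $\omega$.

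For $\tau\geqslant0$, the Jacobi–Anger expansion reads

$$e^{-i\tau t}=J_0(\tau)+2\sum_{j\geqslant1}(-i)^jJ_j(\tau)T_j(t).$$

The Bessel functions satisfy $|J_j(\tau)|\leqslant1$. For $j>e\tau$, they also satisfy $|J_j(\tau)|\leqslant(\tau/2)^j/j!\leqslant2^{-j}$. Integrating against $\nu_\omega$ and using (4), we obtain

$$|\hat\nu(\tau\omega)|\leqslant C\|E_p\nu\|_2\Big(\sum_{j\leqslant e\tau}(j+1)^{2p}+\sum_{j\geqslant0}(j+1)^{2p}2^{-j}\Big)\leqslant C(1+\tau)^{2p+1}\|E_p\nu\|_2 .\qquad\square$$

## B. PROOF OF THEOREM 2

Take $p$ from Lemma 8, and set $E=E_p$ and $a_1=2p+1+d$. Integrating the bound of Lemma 8 gives

$$\|\nu\|_{-a}\leqslant\|\nu\|_{-a_1}\leqslant C\|E\nu\|_2\qquad(\nu\in\mathcal D,\ a\geqslant a_1). \tag{5}$$

Conversely, $E$ is continuous on every $\mathcal H_a$. Define

$$\mathcal A=\{a\in\mathbb R:\ \exists C\text{ such that }\|y\|_{-a}\leqslant C\|Ey\|_2\text{ for all chords }y\},\qquad a_*=\inf\mathcal A .$$

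The set $\mathcal A$ contains $a_1$. Since the norms decrease with $a$, it contains every $a>a_*$.

**Lemma 9.** *Suppose that $\mathcal M\subset\mathcal H_a$. A stable continuous linear map of finite rank exists if and only if $a\in\mathcal A$.*

*Proof.* If $a\in\mathcal A$, then $E$ is such a map.

If $a\notin\mathcal A$, there are $y_n\in\mathcal S_a$ with $Ey_n\to0$. These vectors belong to $\mathcal D$, so (5) gives $y_n\to0$ in $\mathcal H_{a_1}$, and hence as distributions. The sequence is bounded in $\mathcal H_a$, so it converges weakly to $0$ there. Therefore $Ly_n\to0$ for every continuous $L$ of finite rank, which contradicts (1). $\square$

Part 1 follows from Lemma 9.

*Part 3.* By (5), $Ey\neq0$ for every chord $y$. Set

$$\mathcal Y=\{y/\|Ey\|_2:y\text{ is a chord}\},\qquad\Sigma=E(\mathcal Y).$$

By (F1), $\theta\mapsto Ex_\theta$ is definable. Thus $\Sigma$ is the image of a definable subset of $\Theta\times\Theta$ under a definable map. It lies in a Euclidean unit sphere and has dimension at most $2k$. By (F3), it can be covered by $C\epsilon^{-2k}$ balls of radius $\epsilon$.

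The difference of two elements of $\mathcal Y$ belongs to $\mathcal D$. By (5), the map $E:\mathcal Y\to\Sigma$ is therefore bijective, and its inverse is Lipschitz into $\mathcal H_a$ for $a\geqslant a_1$.

Since $E$ is continuous on $\mathcal H_a$, the norm $\|\cdot\|_{-a}$ is bounded below on $\mathcal Y$. Hence the normalisation $y\mapsto y/\|y\|_{-a}$ is a Lipschitz map from $\mathcal Y$ onto $\mathcal S_a$. So $\mathcal S_a$ is a Lipschitz image of $\Sigma$, which proves part 3.

*Part 2.* It remains to treat $a_*<a<a_1$. Choose $a'\in(a_*,a)$ and write $a=(1-\gamma)a'+\gamma a_1$, with $\gamma\in(0,1)$. As $a'\in\mathcal A$, the set $\mathcal Y$ is bounded in $\mathcal H_{a'}$. For $y,y'\in\mathcal Y$, Hölder's inequality and (5) give

$$\|y-y'\|_{-a}\leqslant\|y-y'\|_{-a'}^{1-\gamma}\,\|y-y'\|_{-a_1}^{\gamma}\leqslant C\|Ey-Ey'\|_2^{\gamma}.$$

The normalisation is again Lipschitz on $\mathcal Y$. So $\mathcal S_a$ is a $\gamma$-Hölder image of $\Sigma$, and $\dim_B\mathcal S_a\leqslant2k/\gamma$. $\square$

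## C. PROOFS OF THEOREM 4 AND PROPOSITION 5

In Sections C.1–C.3, all constants are absolute.

### C.1. An estimate along lines

Put $q=2N(r+1)$. Fix a chord $y=x_\theta-x_{\theta'}$ of a mesh model and a unit vector $\omega$. With $y_\omega$ defined as in Appendix A, set

$$g(\tau)=\hat y(\tau\omega),\qquad b=\max_{l<q}\Big|\int t^l\,dy_\omega(t)\Big| .$$

We claim that

$$|g(\tau)|\leqslant2^qb\,e^{|\operatorname{Im}\tau|}\sum_{l<q}\frac{(2|\tau|)^l}{l!}\qquad(\tau\in\mathbb C). \tag{6}$$

We use Newton interpolation, as is done for atomic measures in [24]. List the projections $\omega\cdot v_{ij}(\theta)$ and $\omega\cdot v_{ij}(\theta')$, with repetitions, as $t_0,\dots,t_{q-1}\in[-1,1]$. For a smooth function $f$, the Hermite–Genocchi formula states that

$$\int f^{(r)}(\omega\cdot v)\,d\sigma[v_0,\dots,v_r](v)=r!\,f[\omega\cdot v_0,\dots,\omega\cdot v_r],$$

where the bracket on the right is a divided difference. Hence $\int f^{(r)}dy_\omega=\int P^{(r)}dy_\omega$ for the Hermite interpolant

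$$P=\sum_{j<q}f[t_0,\dots,t_j]\,\pi_j,\qquad\pi_j(t)=\prod_{i<j}(t-t_i).$$

We have $|f[t_0,\dots,t_j]|\leqslant\max_{[-1,1]}|f^{(j)}|/j!$. The polynomial $\pi_j^{(r)}$ vanishes for $j<r$. For $j\geqslant r$, the absolute values of its coefficients sum to at most $2^jj!/(j-r)!$. Writing $\varphi=f^{(r)}$ and $l=j-r$, we get

$$\Big|\int\varphi\,dy_\omega\Big|\leqslant2^rb\sum_{l<q}\frac{2^l}{l!}\max_{[-1,1]}|\varphi^{(l)}| .$$

Taking $\varphi(t)=e^{-i\tau t}$ proves (6).

### C.2. Polynomial approximation with relative error

By (6), $|g(\tau)|\leqslant2^qb\,e^{3|\tau|}$. Cauchy's estimate bounds the $j$-th Taylor coefficient of $g$ by $2^qb(3e/j)^j$ for $j\geqslant1$. The Taylor polynomial $g_n$ of degree $n$ therefore satisfies

$$\sup_{|\tau|\leqslant W}|g-g_n|\leqslant2^qb\,(3eW/n)^n\qquad(n\geqslant6eW). \tag{7}$$

We next bound $b$ by a norm of $g$. There is $C_1\geqslant1$ such that the coefficients of any polynomial of degree at most $n$, with $n\geqslant1$, are bounded by $C_1^n$ times its $L^2[1/2,1]$ norm. This follows by expanding in Legendre polynomials. The $l$-th Taylor coefficient of $g$ is $(-i)^l\int t^ldy_\omega/l!$. Fix an integer $\kappa\geqslant12eC_1$ and apply (7) with $W=1$ and $n=\kappa q$:

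$$b\leqslant q^qC_1^{n}\big(\|g\|_{L^2[1/2,1]}+2^qb(3e/n)^n\big)\leqslant q^qC_1^{\kappa q}\|g\|_{L^2[1/2,1]}+b/2 .$$

Assume now that $a\geqslant2q+d$, as in Theorem 4, and put

$$\|g\|_*^2=\int_0^\infty|g(\tau)|^2(1+\tau^2)^{-a}\tau^{d-1}\,d\tau .$$

The weight is at least $4^{-a}$ on $[1/2,1]$. Since $2q\leqslant a$, we obtain

$$4^qb^2\leqslant(C_2a)^a\|g\|_*^2 . \tag{8}$$

Given $\epsilon\in(0,1)$, choose $W=C_3a/\epsilon$ with $C_3\geqslant2$, and $n=\lceil3eW^2\rceil$. We estimate $\|g-\mathbf 1_{[0,W]}g_n\|_*^2$ in two parts.

- For $\tau\geqslant W$, (6) gives $|g(\tau)|\leqslant e^22^qb\,\tau^q$. Since $2a-2q-d\geqslant a$, this range contributes at most $e^44^qb^2W^{-a}$.
- On $[0,W]$, (7) gives $|g-g_n|\leqslant2^qb\,W^{-n}$. The weight has integral at most $2$, and $2n\geqslant a$. This range contributes at most $2\cdot4^qb^2W^{-a}$.

By (8), for $C_3$ large enough,

$$\|g-\mathbf 1_{[0,W]}g_n\|_*^2\leqslant(e^4+2)(C_2a/W)^a\|g\|_*^2\leqslant\epsilon^2\|g\|_*^2 .$$

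Let $\Phi(\theta,\theta')$ be the Taylor polynomial of degree $n$ of $\hat y$, multiplied by $\mathbf 1_{|\xi|\leqslant W}$. Integrating over $\omega$ gives

$$\|\hat y-\Phi(\theta,\theta')\|\leqslant\epsilon\|\hat y\| \tag{9}$$

in $L^2((1+|\xi|^2)^{-a}d\xi)$, which we regard as a real Hilbert space.

Each moment of $x_\theta$ of degree $l$ is a polynomial in $\theta$ of degree at most $\Delta(l+1)$. Thus $\Phi$ is a polynomial map from $\mathbb R^{2k}$ to a finite-dimensional subspace. Its degree is at most $D=\Delta(n+1)\leqslant C\Delta a^2/\epsilon^2$.

### C.3. Counting directions

We use a standard random hyperplane argument, together with Warren's theorem [23]. That theorem states that $h\geqslant\ell$ real polynomials of degree at most $D$ in $\ell$ variables realise at most $(4eDh/\ell)^\ell$ strict sign patterns.

Let $\ell=2k$, and suppose that $R$ unit vectors of the form $\Phi/\|\Phi\|$ are $\epsilon$-separated. A Gaussian linear functional gives opposite signs to two of them with probability at least $\epsilon/\pi$. Take $h=\lceil2\pi\epsilon^{-1}\log R\rceil+\ell$ independent functionals. A given pair receives the same sign pattern with probability at most $R^{-2}$. Hence some choice of functionals gives $R$ distinct strict sign patterns.

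With $X=R^{1/\ell}$, Warren's theorem yields

$$X\leqslant4eD\,(2\pi\epsilon^{-1}\log X+2)\leqslant CD\epsilon^{-1}\sqrt X .$$

So $R\leqslant(CD/\epsilon)^{4k}$.

By (9), $\Phi(\theta,\theta')$ is nonzero, and the normalisations of $\hat y$ and $\Phi(\theta,\theta')$ are at distance at most $2\epsilon$. A $5\epsilon$-separated subset of $\mathcal S_a$ therefore gives $\epsilon$-separated directions of $\Phi$. Taking a maximal such subset, we find

$$\mathcal N(\mathcal S_a,5\epsilon)\leqslant(C\Delta a^2/\epsilon^3)^{4k}.$$

Rescaling $\epsilon$ gives the covering bound of Theorem 4. The bound on $m$ follows from (3). $\square$

### C.4. Proof of Proposition 5

The model is tame, and it is a mesh model with $r=0$ and $q=2N$. Moments are continuous on $\mathcal H_{a_1}$, so (5) gives $b\leqslant C\|Ey\|_2$ uniformly in $\omega$. By (6),

$$|\hat y(\xi)|\leqslant C(1+|\xi|)^{2N-1}\|Ey\|_2 .$$

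Thus every $a>2N-1+d/2$ belongs to $\mathcal A$.

Conversely, let $e_1$ be the first basis vector. For small $h>0$, consider

$$y_h=h^{-(2N-1)}\sum_{j=0}^{2N-1}(-1)^j\binom{2N-1}{j}\delta_{jhe_1}.$$

Its positive and negative parts have $N$ atoms each and equal mass, so $y_h$ is a multiple of a chord. Its moments remain bounded as $h\to0$, because $y_h$ is a finite-difference quotient. Also, $|\hat y_h(\xi)|\to|\xi\cdot e_1|^{2N-1}$. By Fatou's lemma, $\|y_h\|_{-a}\to\infty$ when $a\leqslant2N-1+d/2$. Such an $a$ does not belong to $\mathcal A$, and Lemma 9 completes the proof. $\square$

## D. PROOFS OF THEOREMS 6 AND 7

*Proof of Theorem 6.* Fix $s$ with $\dim_B\mathcal S_a<s<m$. The closure $\overline{\mathcal S}$ of $\mathcal S_a$ is a compact set of unit vectors. For small $\epsilon$, it is covered by at most $\epsilon^{-s}$ balls of radius $\epsilon$ centred in it. By compactness, $L_\Xi$ is stable unless $\Xi$ belongs to

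$$Z=\{\Xi:\ \exists y\in\overline{\mathcal S}\text{ such that }\tilde y(\xi_i)=0\text{ for all }i\}.$$

We show that $Z$ has measure zero.

For $y\in\overline{\mathcal S}$, the function $\tilde y$ is real analytic on $\mathbb R^d$ and not identically zero. At each of its zeros, some derivative has a simple zero. This device also appears in [25]. More precisely, if $\tilde y(\xi_i)=0$, there are a multi-index $\beta_i$ and an index $j_i$ such that

$$\partial^{\beta_i}\tilde y(\xi_i)=0,\qquad\partial_{j_i}\partial^{\beta_i}\tilde y(\xi_i)\neq0 .$$

Hence $Z$ is contained in a countable union of sets $Z'$, indexed by $(\beta_i,j_i)_{i\leqslant m}$ and an integer $R\geqslant1$. The set $Z'$ consists of those $\Xi\in Q^m$, where $Q=[-R,R]^d$, for which some $y\in\overline{\mathcal S}$ satisfies

$$\partial^{\beta_i}\tilde y(\xi_i)=0,\qquad|\partial_{j_i}\partial^{\beta_i}\tilde y(\xi_i)|\geqslant1/R\qquad(1\leqslant i\leqslant m).$$

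Fix one such set. Each map $y\mapsto\partial^{\beta_i}\tilde y$ is bounded from $\mathcal H_a$ to $C^2(Q)$. Let $A\geqslant1$ bound their norms, and let $\epsilon\leqslant1/(2RA)$ be small. If $y_0$ is a centre of the cover within distance $\epsilon$ of $y$, the function $h_i=\partial^{\beta_i}\tilde y_0$ satisfies $\|h_i\|_{C^2(Q)}\leqslant A$ and

$$|h_i(\xi_i)|\leqslant A\epsilon,\qquad|\partial_{j_i}h_i(\xi_i)|\geqslant1/(2R). \tag{10}$$

Divide each segment of $Q$ parallel to the $j_i$-th axis into boundedly many intervals of length at most $1/(4RA)$. On an interval containing a point that satisfies (10), we have $|\partial_{j_i}h_i|\geqslant1/(4R)$ throughout. The part of that interval where $|h_i|\leqslant A\epsilon$ therefore has length at most $8RA\epsilon$.

By Fubini's theorem, the points of $Q$ satisfying (10) have measure at most $C\epsilon$, with $C$ independent of $y_0$ and $\epsilon$. Summing over the centres, the outer measure of $Z'$ is at most $\epsilon^{-s}(C\epsilon)^m$. This tends to zero with $\epsilon$. $\square$

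*Proof of Theorem 7.* Since $a_1>d/2$, we have $\mathcal M\subset\mathcal H_{a_1}$. Theorem 2 gives $\dim_B\mathcal S_{a_1}\leqslant2k$. By Theorem 6, for almost every $\Xi\in(\mathbb R^d)^{2k+1}$ there are $c,c'>0$ such that every chord $y$ satisfies

$$\|L_\Xi y\|_2\geqslant c\|y\|_{-a_1}\geqslant c'\|Ey\|_2 .$$

Fix such a $\Xi$. Suppose that $\mathcal M\subset\mathcal H_a$ and that some continuous linear map of finite rank on $\mathcal H_a$ is stable on $\mathcal M$. By Lemma 9, $a\in\mathcal A$, so $\|Ey\|_2\geqslant c''\|y\|_{-a}$ for all chords, with $c''>0$. Hence $L_\Xi$ satisfies (1) in $\mathcal H_a$. Every $a>a_*$ belongs to $\mathcal A$, which gives the last assertion. $\square$
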